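# Sparse plus Low-Rank Linear Solutions to Localized Finite-Horizon LQG Regulation of Norm-Bounded Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic regulation of $N$ coupled linear subsystems, each of which reads only a few neighbours and a broadcast. Time is discrete and the horizon is fixed. Every subsystem has its own standard Gaussian noise, and there is a common disturbance of rank $d$. The couplings are only assumed to be bounded in operator norm. Consider any measurable controller with at most $k$ links per subsystem and a broadcast of at most $\kappa N$ aggregates and bits per step. If $d\le\kappa N$, we show that a linear controller with at most $k'$ links per subsystem and $d$ aggregates matches its cost per subsystem up to $\varepsilon$. The numbers $k'$ and $\kappa>0$ depend only on $k$, $\varepsilon$, the horizon and the norm bound. The dependence on $k$ and $1/\varepsilon$ is polynomial under a fourth moment bound on the controls. In the same setting we characterize the systems for which such controllers approach the centralized optimum, and the networks on which $k=0$ asymptotically allows $k'=0$.

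## I. Introduction

Power grids, epidemic networks and other large interconnected systems call for controllers whose communication and computation per node stay bounded as the network grows. Gao and Caines [1] found such a solution to the linear quadratic regulation (LQR) problem when all couplings are polynomials in a graphon of rank $d$. Their optimal law is linear, and a subsystem needs only its own state and $d$ global aggregates. The method goes back to mean-field teams [2]. It has been extended to invariant subspaces [3], finite stochastic networks [4] and graphon systems with noise [5]. Near-optimal local controllers are also known for weak interactions [6] and for graphs of slow growth [7], [8]. Limits of decentralized problems on graphs of bounded degree are studied in [9].

These optimality guarantees come from comparison with the centralized optimum. When the coupling is neither weak nor sparse, that optimum is generally out of reach. The question is then whether the architecture of [1], a local linear term plus a linear function of a few aggregates, is still the right one.

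The difficulty is that subsystems can signal to one another through the plant. Nonlinear laws can then outperform linear laws with the same information [10], even by an arbitrarily large factor [11]. Linear laws are optimal under partially nested information [12], and their optimality has been studied for Witsenhausen's two-controller problem [13] and for static teams with high-dimensional noise [14]. We know of no earlier result of this kind for general large networks, where design methods such as [15] take linearity as a constraint.

This paper shows that a bounded number of additional links per subsystem recovers, up to any prescribed accuracy, everything that nonlinearity can gain. All results concern discrete time, a fixed horizon, coefficients of bounded operator norm and independent standard Gaussian local noises. The first two assume no symmetry, sparsity, smallness or randomness of the coupling.

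1. Without common disturbance, every local controller with bounded first and second derivatives is dominated exactly by a linear gain whose absolute row and column sums are bounded independently of $N$ (Theorem 1).
2. Every measurable controller with boundedly many links and a small enough broadcast is matched up to $\varepsilon$ by a sparse plus low-rank linear law, provided $d/N$ is small. The number of links per subsystem may increase, but its bound is independent of $N$ and of the network (Theorem 2, the main result).
3. For the information structure of [1], a deterministic condition on the network is necessary and sufficient for the additional links to be asymptotically unnecessary in all problems built from that network and local coefficients (Theorem 3).

### Notation

We write $[N]=\{1,\dots,N\}$ and $x_{0:t}=(x_0,\dots,x_t)$. The Euclidean, maximum, operator and Frobenius norms are $|\cdot|$, $|\cdot|_\infty$, $\|\cdot\|$ and $\|\cdot\|_F$. The largest absolute row or column sum of a matrix $M$ is $\|M\|_S$, so that $\|M\|\le\|M\|_S$. The $L^q$ norm of a real random variable is $\|\cdot\|_q$. For a random vector $y$ we set $[\![y]\!]=(\mathbb E|y|^2/N)^{1/2}$. Constants $C$ may change from line to line and never depend on $N$.

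## II. System Model

### A. Linear Network Systems

Subsystem $i\in[N]$ has a scalar state $x_t^i$ and a scalar control $u_t^i$. The dynamics are

$$x_0=w_0+v_0,\qquad x_{t+1}=A_tx_t+B_tu_t+w_{t+1}+v_{t+1},\quad 0\le t<T. \tag{1}$$

**Assumption 1.** The vectors $w_0,\dots,w_T,v_0,\dots,v_T$ are independent, and each $w_t$ is standard Gaussian in $\mathbb R^N$. The $v_t$ are square integrable and lie in the span of fixed orthonormal vectors $f_1,\dots,f_d$. For $t\ge1$, $\mathbb Ev_t=0$.

Let $\Pi$ be the orthogonal projection onto that span. Put $n=T+1$ and $u_T=0$, and stack trajectories into vectors of $\mathbb R^{nN}$. A matrix on this space is *causal* if it is block lower triangular in time, and *strictly causal* if its diagonal blocks vanish as well. Then (1) reads

$$x=Gu+H(w+v), \tag{2}$$

with $G$ strictly causal and $H$ causal. For every causal $K$ we have $(I-GK)^{-1}=\sum_{j=0}^T(GK)^j$, and similarly for $I-KG$. These inverses are therefore bounded by a polynomial in $\|G\|\|K\|$, with no small gain condition.

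### B. Relation to Graphon Systems

The discrete-time counterpart of [1] has coefficients that are polynomials in a symmetric matrix $W=(a_{ij}/N)$ with $|a_{ij}|\le1$, and the $f_\ell$ are eigenvectors of $W$. The vectors $v_t$, typically of length of order $\sqrt N$, are the macroscopic initial state and disturbances. In that setting $\|W\|_F\le1$, so almost all eigenvalues are close to zero. Model (1) also allows $N$ eigenvalues of order one, directed couplings, and coefficients that do not commute.

## III. Optimal Control Problem

### A. Control Objective

The cost per subsystem is

$$J=\frac1N\,\mathbb E\sum_{t=0}^T\big(\langle x_t,Q_tx_t\rangle+|u_t|^2\big). \tag{3}$$

**Assumption 2.** Each $Q_t$ is symmetric positive semidefinite, and $\|A_t\|,\|B_t\|,\|Q_t\|\le\Lambda$, where $\Lambda\ge1$.

Assumptions 1 and 2 hold throughout. Define $P_T=Q_T$ and

$$\Omega_t=I+B_t^\top P_{t+1}B_t,\quad \Gamma_t=\Omega_t^{-1}B_t^\top P_{t+1}A_t,\quad P_t=Q_t+A_t^\top P_{t+1}A_t-\Gamma_t^\top\Omega_t\Gamma_t. \tag{4}$$

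These matrices, as well as $G$ and $H$, are bounded in terms of $T$ and $\Lambda$.

Suppose the system is driven by independent square integrable noises $\omega_t$, centred for $t\ge1$, and each $u_t$ is a square integrable function of $\omega_{0:t}$. Completing squares gives

$$NJ=\sum_{t\le T}\mathbb E\langle\omega_t,P_t\omega_t\rangle+\sum_{t<T}\mathbb E\big|\Omega_t^{1/2}(u_t+\Gamma_tx_t)\big|^2. \tag{5}$$

Hence the centralized optimum is

$$J_{\rm cen}=\bar V+\frac1N\sum_t\operatorname{tr}P_t,\qquad\text{where}\quad \bar V=\frac1N\sum_t\mathbb E\langle v_t,P_tv_t\rangle .$$

### B. Localized Controllers

A controller in the class $\mathcal C(k,r)$ consists of:

1. an undirected graph on $[N]$ of maximum degree at most $k$, with closed neighbourhoods $\mathcal N_i\ni i$;
2. at each time $t$, a broadcast $z_t$ made of $r$ linear functionals of $x_{0:t}$ (the *aggregates*) and $r$ bits that are Borel functions of $x_{0:t}$;
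3. Borel control laws

$$u_t^i=\gamma_t^i\big(x_{0:t}^{\mathcal N_i},z_{0:t}\big),\qquad t<T. \tag{6}$$

All three may be designed with full knowledge of the system. The information structure of [1] corresponds to $k=0$ and $r=d$.

A *gain* is a causal matrix $K$ whose last block row is zero. It defines the controller $u=Kx$. It has *degree $k$* if, for some graph as above, its entry $K_{(t,i),(s,j)}$ vanishes whenever $j\notin\mathcal N_i$.

The *auxiliary problem* is (1), (3) with $v=0$. Its cost is denoted by $\breve J$, and

$$\breve V(k)=\inf\{\breve J(K):K\text{ is a gain of degree }k\}.$$

## IV. Near-Optimal Solutions via Decoupling and Linearization

### A. Decoupled Problems

Given a gain $K$, consider the linear law

$$u_t=\sum_{s\le t}K_{ts}(x_s-\bar x_s)-\Gamma_t\bar x_t, \tag{7}$$

$$\bar x_0=\Pi x_0,\qquad \bar x_{t+1}=(A_t-B_t\Gamma_t)\bar x_t+\Pi(x_{t+1}-A_tx_t-B_tu_t). \tag{8}$$

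**Lemma 1.** (a) Let $\gamma\in\mathcal C(k,r)$ have finite cost. For almost every value of $v$, the control $u-\mathbb E[u|v]$ is generated in the auxiliary problem by some $\gamma^v\in\mathcal C(k,r)$, and
$$J(\gamma)\ge\bar V+\mathbb E\,\breve J(\gamma^v).$$

(b) If $K$ has degree $k$, then (7)–(8) belongs to $\mathcal C(k,d)$ and has cost at most $\bar V+\breve J(K)+Cd/N$, where $C=C(T,\Lambda)$.

*Proof.* (a) Let $x'=\mathbb E[x|v]$ and $u'=\mathbb E[u|v]$. By orthogonality, $J(\gamma)$ is the sum of the costs of $(x',u')$ and $(x-x',u-u')$. We have $x'=Gu'+Hv$, and $u'_t$ depends only on $v_{0:t}$. By (5), the first cost is at least $\bar V$.

For fixed $v$, the second pair solves the auxiliary dynamics and differs from $(x,u)$ by constants. The constants can be absorbed into the control laws and the functions defining the bits.

(b) The last term of (8) equals $\Pi w_{t+1}+v_{t+1}$. Its $d$ coordinates are linear functionals of $x_{0:t+1}$. Broadcasting them, and those of $\Pi x_0$, makes $\bar x$ known to every subsystem.

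The pair $(\bar x_t,-\Gamma_t\bar x_t)$ is the centralized optimal trajectory for the noise $\Pi w+v$, so its cost is $\bar V+N^{-1}\sum_t\operatorname{tr}(P_t\Pi)$. The remainder is the closed loop of $K$ driven by $(I-\Pi)w$. It is centred, is independent of $\bar x$, and has cost at most $\breve J(K)$. ∎

### B. Equivalent Linear Gains

For $L\ge1$, an *$L$-smooth controller of degree $k$* is a controller $u=\psi(x)$ in $\mathcal C(k,0)$ such that $\psi$ is $C^2$ and all its first and second partial derivatives are bounded by $L$.

**Theorem 1.** Consider the auxiliary problem under an $L$-smooth controller $\psi$ of degree $k$. There is a gain $K$ whose closed-loop trajectory is the orthogonal projection of $(x,u)$ onto the linear functions of $w$. In particular, $\breve J(K)\le\breve J(\psi)$. Moreover,
$$\|K\|_S\le C(T,\Lambda,k,L),$$
where the bound is polynomial in $k$ and $L$ for fixed $T$ and $\Lambda$.

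The content of the theorem is the last bound, since the plant itself may have $\|G\|_S$ of order $\sqrt N$.

*Proof.* All constants below are polynomial in $k$ and $L$. Denote time–node pairs by $a,b,c$, and the time of $a$ by $t(a)$. For $a=(t,i)$, write $b\sim a$ if $b=(s,j)$ with $s\le t$ and $j\in\mathcal N_i$. Every index is related in each direction to at most $m=n(k+1)$ indices.

*Step 1: the gain.* The equation $x=G\psi(x)+\omega$, with $\omega=Hw$, can be solved recursively in time. Let $D$ be the Jacobian of $\psi$ at $x$, and put
$$X=\frac{\partial x}{\partial\omega}=(I-GD)^{-1},\qquad U=\frac{\partial u}{\partial\omega}=DX,\qquad R=XG.$$
Since $\|D\|\le mL$, these random matrices have norm at most $C$. The matrix $R$ is strictly causal.

Let a dot denote differentiation in a direction $\dot w$. We have $|\dot x|\le C|\dot w|$ and $|\dot D_{ab}|\le L\sum_{b'\sim a}|\dot x_{b'}|$, while $D_{ab}=0$ unless $b\sim a$. Therefore

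$$\|\dot D\|_F\le C|\dot w|,\qquad \dot X=R\dot DX. \tag{9}$$

Set $\bar U=\mathbb EU$ and $\bar X=\mathbb EX=I+G\bar U$. The matrix $\bar X$ has a bounded causal inverse. Define the gain

$$K=\bar U\bar X^{-1}. \tag{10}$$

Then $(I-GK)\bar X=I$, so the closed loop of $K$ is $(\bar XHw,\bar UHw)$. Gaussian integration by parts gives $\mathbb E[xw^\top]=\bar XH$ and $\mathbb E[uw^\top]=\bar UH$. This closed loop is thus the stated projection, and the cost inequality follows by orthogonality.

*Step 2: a moment inequality.* We use the $L^q$ Gaussian Poincaré inequality [16]. If $F$ is $C^1$ with bounded gradient and $2\le q<\infty$, then

$$\|F(w)-\mathbb EF(w)\|_q\le c_q\,\big\||\nabla F(w)|\big\|_q, \tag{11}$$

where $c_q$ depends only on $q$.

Fix a deterministic vector $e$ and let $\xi=Xe$. By (9) and the Cauchy–Schwarz inequality,
$$|\nabla\xi_c|^2\le C\sum_a\sum_{b\sim a}R_{ca}^2\,\xi_b^2 .$$
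Apply (11), then Minkowski's inequality in $L^{q/2}$, then Hölder's inequality. This gives

$$\|\xi_c\|_q^2\le2(\mathbb E\xi_c)^2+C_q\sum_a\|R_{ca}\|_{2q}^2\sum_{b\sim a}\|\xi_b\|_{2q}^2. \tag{12}$$

Only terms with $t(b)\le t(a)<t(c)$ contribute.

*Step 3: row sums.* Let
$$\rho_g(q)=\max_c\sum_{a:\ t(c)-t(a)\le g}\|R_{ca}\|_q^2,$$
so that $\rho_0(q)=0$. In (12), take $e$ to be column $a'$ of $G$. Then $\xi_b=R_{ba'}$, and every nonzero term of the double sum has $t(a')<t(b)\le t(a)<t(c)$. If $t(c)-t(a')\le g$, both $t(c)-t(a)$ and $t(b)-t(a')$ are at most $g-1$. Summing over these $a'$ yields
$$\rho_g(q)\le2\|\mathbb ER\|^2+C_q\,m\,\rho_{g-1}(2q)^2.$$
By induction on $g$, $\rho_T(q)\le C_q$ for every $q\ge2$.

Now let $e$ be arbitrary. Put $\sigma_t(q)=\max_{t(c)\le t}\|\xi_c\|_q^2$ and $\sigma_{-1}(q)=0$. By (12),
$$\sigma_t(q)\le2|\bar Xe|_\infty^2+C_q\,m\,\rho_T(2q)\,\sigma_{t-1}(2q).$$
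By induction on $t$, $\sigma_T(2)\le C|\bar Xe|_\infty^2$. Hence
$$|\bar Ue|_\infty=|\mathbb E[D\xi]|_\infty\le mL\,\sigma_T(2)^{1/2}\le C|\bar Xe|_\infty .$$
Taking $e=\bar X^{-1}y$ gives $|Ky|_\infty\le C|y|_\infty$ for all $y$. This bounds the absolute row sums of $K$.

*Step 4: column sums.* Steps 2 and 3 used only the following facts:

- $G$ is bounded and strictly causal;
- $D$ is causal, with bounded entries in a fixed pattern having at most $m$ positions in each row and column;
- $\|\dot D\|_F\le C|\dot w|$.

The pair $(G^\top,D^\top)$ has these properties when time is reversed. For this pair, $U$ is replaced by $D^\top(I-G^\top D^\top)^{-1}=U^\top$, and $K$ is replaced by $\bar U^\top(I+G^\top\bar U^\top)^{-1}=K^\top$. So the absolute row sums of $K^\top$ are bounded too. ∎

**Lemma 2.** In the setting of Theorem 1, for every $k'\ge1$,
$$\breve V(k')\le\breve J(\psi)+C/\sqrt{k'},$$
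where $C=C(T,\Lambda,k,L)$ is polynomial in $k$ and $L$.

*Proof.* The controls generated by two gains $K'$ and $K$ differ by $(I-K'G)^{-1}(K'-K)(I-GK)^{-1}Hw$. Consequently

$$|\breve J(K')-\breve J(K)|\le C\|K'-K\|_F/\sqrt N, \tag{13}$$

with $C$ polynomial in $\|K\|$ and $\|K'\|$.

Take $K$ from Theorem 1, let $S\ge1$ be the bound on $\|K\|_S$, and put $\theta=2nS/k'$. Join two nodes if some entry of $K$ connecting them, in either direction and at any pair of times, exceeds $\theta$ in absolute value. This graph has degree at most $2nS/\theta=k'$.

Let $K'$ be $K$ with the entries between distinct non-adjacent nodes deleted. Then $\|K'\|\le\|K'\|_S\le S$ and $\|K-K'\|_F^2\le\theta SnN$. Now apply (13). ∎

### C. Reduction to Smooth Controllers

A general controller may be discontinuous, may concentrate its energy in rare large signals, and may use a broadcast. The next lemma removes these features with a smoothness bound that does not depend on the size of the network.

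**Lemma 3.** Fix $T,\Lambda,k$ and $\varepsilon\in(0,1)$, and consider auxiliary problems.

(a) Take any sequence of such problems, of sizes $N_\nu$, with controllers $\gamma_\nu\in\mathcal C(k,r_\nu)$ and $r_\nu/N_\nu\to0$. There are $L<\infty$ and a subsequence along which some $L$-smooth controllers $\psi_\nu$ of degree $k$ satisfy $\breve J(\psi_\nu)\le\breve J(\gamma_\nu)+\varepsilon$.

(b) For every $\Lambda_4\ge1$ there are $L$ and $\kappa>0$ with the following property. If $\gamma\in\mathcal C(k,r)$, $r\le\kappa N$ and $\sum_{t,i}\mathbb E(u_t^i)^4\le\Lambda_4N$, then some $L$-smooth $\psi$ of degree $k$ satisfies $\breve J(\psi)\le\breve J(\gamma)+\varepsilon$. For fixed $T$ and $\Lambda$, both $L$ and $1/\kappa$ are bounded by a polynomial in $k$, $\Lambda_4$ and $1/\varepsilon$.

*Proof.* See Appendix A. ∎

### D. Localized Near-Optimal Solutions

**Theorem 2.** For all $T,\Lambda,k$ and $\varepsilon\in(0,1)$ there are $k'<\infty$ and $\kappa>0$ with the following property. For every $N$, every system satisfying Assumptions 1 and 2, and every $\gamma\in\mathcal C(k,r)$ with $r\le\kappa N$,

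$$J(\gamma)\ge\bar V+\breve V(k')-\varepsilon. \tag{14}$$

If also $d\le\kappa N$, there is a gain of degree $k'$ for which the linear law (7)–(8) has cost at most $J(\gamma)+\varepsilon$.

If only controllers with $\sum_{t,i}\mathbb E(u_t^i)^4\le\Lambda N$ are considered, one can take
$$k',\ 1/\kappa\ \le\ C\big((k+1)/\varepsilon\big)^C,\qquad C=C(T,\Lambda).$$

*Proof.* First let $v=0$. Suppose that (14) fails for every choice of $k'$ and $\kappa$. For each integer $\nu\ge1$ there are then a problem and a controller $\gamma_\nu\in\mathcal C(k,r_\nu)$ with
$$r_\nu\le N_\nu/\nu,\qquad \breve V(\nu)>\breve J(\gamma_\nu)+\varepsilon.$$
By Lemma 3(a) and Lemma 2, along a subsequence,
$$\breve V(\nu)\le\breve J(\gamma_\nu)+\varepsilon/2+C/\sqrt\nu,$$
with $C$ independent of $\nu$. This is a contradiction. Lemma 1(a) now gives (14) for general $v$.

For the second statement, use (14) with $\varepsilon/3$, choose a gain within $\varepsilon/3$ of $\breve V(k')$, and decrease $\kappa$ until the term $Cd/N$ in Lemma 1(b) is at most $\varepsilon/3$.

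For the last statement, the fourth moments of the entries of $u-\mathbb E[u|v]$ sum to at most $16\Lambda N$. Outside a set of values of $v$ of probability at most $\varepsilon$, the controller $\gamma^v$ therefore satisfies Lemma 3(b) with $\Lambda_4=16\Lambda/\varepsilon$. For these values, Lemmas 3(b) and 2 give $\breve J(\gamma^v)\ge\breve V(k')-2\varepsilon$, with $k'$ and $1/\kappa$ polynomially bounded. Since $\breve V(k')\le\breve J(0)\le C$, Lemma 1(a) gives (14) with $C\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

### E. Information Structure and Complexity

To implement (7), subsystem $i$ needs its own state, the states of at most $k'$ neighbours, and $d$ broadcast numbers per step. The entries of $\bar x_s$ and $\Gamma_t\bar x_t$ that it uses are fixed linear combinations of the broadcast numbers. For fixed $T$, its online work is thus $O(k'+d)$ arithmetic operations.

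The right side of (14) does not involve $r$. Up to $\varepsilon$ and the additional links, a broadcast of size $o(N)$ is therefore useful only for conveying the common disturbance. We can also determine exactly when localized control loses nothing.

**Proposition 1.** Consider a sequence of systems with fixed $T$ and $\Lambda$, with $N\to\infty$ and $d=o(N)$. The following are equivalent.

1. For every $\varepsilon>0$ there are $k$ and $r_N=o(N)$ such that $\inf_{\mathcal C(k,r_N)}J\le J_{\rm cen}+\varepsilon$ for all large $N$.
2. For every $t<T$ and $\varepsilon>0$ there is $k$ such that, for all large $N$, the matrix $\Gamma_t$ is within Frobenius distance $\varepsilon\sqrt N$ of a matrix supported on the diagonal and the edges of a graph of degree at most $k$.

*Proof.* Assume 1. By (14), some gain $K$ of degree $k'$ has $\breve J(K)\le N^{-1}\sum_t\operatorname{tr}P_t+3\varepsilon$. Under $K$, the coefficient of $w_t$ in $u_t+\Gamma_tx_t$ is $K_{tt}+\Gamma_t$. Since $\Omega_t\succeq I$, (5) gives $\|K_{tt}+\Gamma_t\|_F^2\le3\varepsilon N$. This proves 2.

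Assume 2. We may take the approximant $\Gamma'_t$, of degree $k_t$, to be a restriction of $\Gamma_t$, so that $\|\Gamma_t'\|\le C(k_t+1)$. By (5), the law $u_t=-\Gamma'_tx_t$ exceeds the centralized auxiliary optimum by at most
$$\frac CN\sum_t\|\Gamma_t-\Gamma'_t\|_F^2\,\|\operatorname{Cov}(x_t)\|.$$
The norm of $\operatorname{Cov}(x_t)$ is bounded in terms of $k_0,\dots,k_{t-1}$. Choosing $k_0,k_1,\dots$ in turn makes the sum arbitrarily small. The union of the graphs has degree at most $\sum_tk_t$, and Lemma 1(b) gives 1. ∎

## V. Solutions without Additional Links

We now keep the information structure of [1] exactly, so that each subsystem sees only its own state and the broadcast.

Let $W=(W_N)$ be a sequence of symmetric $N\times N$ matrices of bounded norm, with $N\to\infty$. Let $\mathcal A(W)$ be the algebra of matrix sequences generated by $W$ and all bounded sequences of diagonal matrices. It contains the polynomial couplings of [1] and also allows heterogeneous local coefficients. Call $W$ *diffuse* if

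$$\frac1N\sum_i\max_{j\ne i}\,(M_N)_{ij}^2\longrightarrow0\qquad\text{for every }M\in\mathcal A(W). \tag{15}$$

Informally, local amplification cannot create strong point-to-point channels for a positive fraction of the subsystems. The total influence on a subsystem may still be of order one.

**Theorem 3.** The following are equivalent.

1. $W$ is diffuse.
2. For all $T$ and $\Lambda$, every sequence of systems satisfying Assumptions 1 and 2 with $A_t,B_t,Q_t\in\mathcal A(W)$, and all $r_N$ with $d\le r_N=o(N)$,
$$\inf_{\mathcal C(0,r_N)}J=\bar V+\breve V(0)+o(1).$$

In that case, linear laws (7)–(8) with gains of degree $0$ are asymptotically optimal in $\mathcal C(0,r_N)$.

*Proof.* The implication from 2 to 1 is proved in Appendix B. Assume 1. Lemma 1(b) gives the upper bound, and it is achieved by laws of the form (7)–(8). By Lemmas 1(a) and 3(a), applied along any subsequence on which the lower bound fails, it suffices to prove
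$$\breve V(0)\le\breve J(\psi)+o(1)$$
for $L$-smooth controllers $\psi$ of degree $0$, with $L$ fixed.

Use the notation of Theorem 1 and group indices by node into $n\times n$ blocks. Then $D$ is block diagonal, with lower triangular blocks $D_i$. Let $X_i,U_i,R_i$ denote block rows, and put $\varrho_i=\max_{j\ne i}\|R_{ij}\|$.

For any sequence of such matrices $D$ with entries bounded by $L$, the time blocks of $R=\sum_j(GD)^jG$ belong to $\mathcal A(W)$. Applying (15) to a maximizing sequence shows that $N^{-1}\sum_i\varrho_i^2\to0$ uniformly in $D$.

Let $D^{(i)}$ be $D$ with block $i$ set to zero, and let $X^{(i)}=(I-GD^{(i)})^{-1}$. Let $Y_i$ be block row $i$ of $X^{(i)}$, and let $\Theta_i=(X^{(i)}G)_{ii}$, which is strictly lower triangular. The resolvent identity gives $X_i=Y_i+\Theta_iD_iX_i$. With $M_i=(I-\Theta_iD_i)^{-1}$, we obtain
$$X_i=M_iY_i,\qquad U_i=D_iM_iY_i,\qquad Y_iG=M_i^{-1}R_i.$$
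The matrices $M_i$ and $\mathbb EM_i$ are bounded and unit lower triangular, so their inverses are bounded.

For a deterministic unit vector $e$, differentiation and (9) give
$$|\dot Y_ie|=\Big|M_i^{-1}\sum_{j\ne i}R_{ij}\dot D_j\,(X^{(i)}e)_j\Big|\le C\varrho_i|\dot w|.$$
By (11), $\mathbb E|(Y_i-\mathbb EY_i)e|^2\le C\,\mathbb E\varrho_i^2$. Hence both matrices
$$\mathbb EX_i-\mathbb E[M_i]\,\mathbb EY_i,\qquad \mathbb EU_i-\mathbb E[D_iM_i]\,\mathbb EY_i$$
have operator norm at most $C(\mathbb E\varrho_i^2)^{1/2}$. They have only $n$ rows, so the same bound holds for their Frobenius norms.

Let $K'$ be block diagonal with blocks $\mathbb E[D_iM_i](\mathbb EM_i)^{-1}$. This is a bounded gain of degree $0$, and
$$\|\bar U-K'\bar X\|_F^2\le C\sum_i\mathbb E\varrho_i^2=o(N).$$
By (10), $\|K-K'\|_F^2=o(N)$. Theorem 1 and (13) now give $\breve J(K')\le\breve J(\psi)+o(1)$. ∎

## VI. Discussion

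Theorem 2 reduces the search over localized nonlinear controllers to a search over sparse gains, at the price of more links. The new links depend on the system and need not be close to the old ones. By Theorem 3 they cannot be avoided in general. We give no efficient algorithm for finding the best sparse gain.

The constants depend on the horizon, and the exponent in the polynomial bound grows exponentially with $T$. Without a moment bound, $k'$ comes from a compactness argument and is not explicit. Continuous time, infinite horizons, and degenerate or non-Gaussian local noise are not covered.

The decoupling in Lemma 1 follows the idea of [1]–[5]. Projection onto linear functions of a Gaussian input is the classical idea of statistical linearization [17]. The gain (10) is the effective operator, or self-energy, of an averaged random resolvent. Bourgain [18] discovered that such operators have unexpectedly fast kernel decay for weakly random elliptic equations, and [19] proves this for Gaussian coefficients by Malliavin calculus. Theorem 1 is in the same spirit, but it uses causality in place of weak disorder and needs no spatial structure.

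Quantization of team policies, for a fixed team, is studied in [20]. The uniformity in $N$ in Lemma 3 rests on Marton's coupling [21] and on the splitting idea of the biting lemma [22]. The removal of one node in Theorem 3 is the cavity method [23], and the two-point strategy in Appendix B is Witsenhausen's [10].

## VII. Examples

*Graphon couplings.* In the setting of Section II-B, $\Gamma_t=g_t(W)$, where $g_t(\lambda)$ is given by the scalar version of (4). Every element of $\mathcal A(W)$ is within bounded Frobenius distance of a diagonal sequence, so $W$ is diffuse. Also $\|\Gamma_t-g_t(0)I\|_F=O(1)$, so Proposition 1 applies. With $K_{tt}=-g_t(0)I$ and all other blocks zero, (7) becomes
$$u_t=-g_t(0)(x_t-\Pi x_t)-\sum_{\ell=1}^dg_t(\lambda_\ell)\langle x_t,f_\ell\rangle f_\ell,$$
where $\lambda_\ell$ is the eigenvalue of $f_\ell$. This is the discrete-time form of the law in [1].

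*Hadamard couplings.* Index the nodes by binary vectors and let $W_{ij}=N^{-1/2}(-1)^{i\cdot j}$. All entries tend to zero. However, for $a\ne0$, the matrix $W\operatorname{diag}((-1)^{a\cdot j})W$ is the permutation $i\mapsto i+a$. So $W$ is not diffuse, and for some problems on this network nonlinear own-state laws gain a fixed amount per subsystem over gains of degree $0$. By Theorem 2, boundedly many links recover this gain to any given accuracy.

*Ramanujan couplings.* Let $p,q\equiv1\pmod4$ be primes, with $q$ large and $p$ a square modulo $q$. By [24], there is a $(p+1)$-regular graph on $N=q(q^2-1)/2$ vertices with girth at least $2\log_pq$. Apart from the simple eigenvalue $p+1$, its adjacency matrix $\mathsf A$ has spectrum in $[-2\sqrt p,2\sqrt p]$. Let $p\to\infty$ and $\log_pq\to\infty$, and put
$$W=p^{-1/2}\big(\mathsf A-(p+1)\mathbf 1\mathbf 1^\top/N\big).$$
Then $\|W\|\le2$ and $\|W\|_F^2/N\to1$, so the coupling is not weak.

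Once the girth exceeds $2\ell$, two distinct vertices are joined by at most $2^\ell(p+1)^{(\ell-1)/2}$ walks of length $\ell$. Indeed, in the covering tree at most $(\ell-1)/2$ steps lead away from the target. A product of bounded diagonal matrices and $\ell$ factors $p^{-1/2}\mathsf A$ therefore has off-diagonal entries $O(p^{-1/2})$. Terms containing the rank-one correction have Frobenius norm $O(p^{\ell/2})=o(\sqrt N)$. Hence $W$ is diffuse.

For $A_t=W$ and $B_t=Q_t=I$ we have $\Gamma_{T-1}=W/2$, which violates condition 2 of Proposition 1. Localized control thus cannot approach the centralized optimum here. Nevertheless, by Theorem 3, linear laws are asymptotically optimal in $\mathcal C(0,r_N)$ whenever $d\le r_N=o(N)$.

## Appendix A. Proof of Lemma 3

Here $v=0$ and $r\le N$, and constants $C$ depend only on $T$ and $\Lambda$. Replacing $\gamma$ by the zero controller if necessary, we assume $\breve J(\gamma)\le\breve J(0)$. Then $[\![x]\!]+[\![u]\!]\le C$. We write $\operatorname{Ent}$, $h$, $\mathrm I$ and $\mathrm{KL}$ for entropy, differential entropy, mutual information and relative entropy.

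The idea is to treat the broadcast and the rare large controls as side information. It says little about the noise, so it can be frozen at a fixed value.

**Lemma 4.** Let $\beta$ be a function of $w$ with countably many values. There are a function $Z$ of $w$, which determines $\beta$ and $z_{0:T}$, and a set $E\subset[N]$ with $|E|\le n^2r$, such that the following holds. If $w^\circ$ denotes the coordinates of $w$ at nodes outside $E$, then $w_{0:t}$ is a function of $(Z,w^\circ_{0:t})$ for every $t$, and
$$\mathrm I(Z;w^\circ)\le C\sqrt{rN}+\operatorname{Ent}(\beta).$$

*Proof.* The time blocks of all the aggregates span a subspace of $\mathbb R^N$ of dimension $p\le n^2r$. Let the rows of $\Phi$ be an orthonormal basis of it, and put $\zeta_t=\Phi x_t$. Let $Z$ consist of $\zeta=\zeta_{0:T}$, the broadcast bits and $\beta$. If $p=0$, take $E$ empty and omit $\zeta$.

For $p\ge1$, the Cauchy–Binet formula shows that the squared $p\times p$ minors of $\Phi$ sum to one. So some set $E$ of $p$ columns has
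$$(\det\Phi_E)^2\ge\binom Np^{-1}\ge\Big(\frac p{eN}\Big)^p.$$

The vector $\zeta_t$ equals $\Phi_Ew_t^E$ plus a function of $(w_{0:t-1},w_t^\circ)$. By induction, $(\zeta_{0:t},w^\circ_{0:t})$ determines $w_{0:t}$. It also follows that, given $w^\circ$ and $\zeta_{0:t-1}$, the vector $\zeta_t$ is Gaussian with covariance $\Phi_E\Phi_E^\top$. Thus
$$h(\zeta|w^\circ)=\tfrac{np}2\log(2\pi e)+n\log|\det\Phi_E|.$$
Since $\mathbb E|\zeta|^2\le CN$, the Gaussian maximum entropy bound gives $h(\zeta)\le\frac{np}2\log(2\pi e\,CN/p)$. Therefore
$$\mathrm I(\zeta;w^\circ)\le np\log(CN/p)\le C\sqrt{rN}.$$
The bits and $\beta$ add at most $nr\log2+\operatorname{Ent}(\beta)$. ∎

Now let $\beta$ take values in $\mathbb R^{nN}$, with $\beta_T=0$. Choose levels $L_t\ge1$ and define
$$g_t^i=u_t^i\,\mathbf 1\{|u_t^i|\le L_t\},\qquad \tau_t=[\![u_t-\beta_t-g_t]\!],\qquad \alpha=\frac{|E|}N+\sqrt{\frac{\mathrm I(Z;w^\circ)}N}.$$
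By (6), $g_t^i$ is a Borel function of $(x^{\mathcal N_i}_{0:t},Z)$ that is everywhere bounded by $L_t$.

**Lemma 5.** There is $C_1=C\sqrt{k+1}\ge1$ with the following property. Suppose $\eta\in(0,1/4)$ and $\delta_0,\dots,\delta_{T+1}\in(0,1]$ satisfy

$$\alpha+\eta\le\delta_0,\qquad \tau_t+C_1L_t\delta_t^{1/4}\le\delta_{t+1}\quad(0\le t\le T). \tag{16}$$

Then some $(C\eta^{-4}\max_tL_t)$-smooth controller $\psi$ of degree $k$ has $\breve J(\psi)\le\breve J(\gamma)+C\delta_{T+1}$.

*Proof. Step 1: a random smooth controller.* Let $\chi$ be the indicator of $[0,1]$ convolved with a fixed smooth probability density rescaled to $[-\eta,\eta]$. Its integer translates sum to one, and it equals one on $[\eta,1-\eta]$. Also $|\chi'|\le C\eta^{-1}$ and $|\chi''|\le C\eta^{-2}$.

Let $\theta_s^j$ be independent uniform variables on $[0,1]$, and let $\tilde w$ be a standard Gaussian noise, with $Z,\theta,\tilde w$ independent. Let $y$ be the auxiliary state driven by $\tilde w$ and the controls
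$$\tilde u_t^i=\beta_t^i+\sum_{l}g_t^i\big(\eta(l+\theta^{\mathcal N_i}_{0:t}),Z\big)\prod_{s\le t,\ j\in\mathcal N_i}\chi\big(y_s^j/\eta-l_s^j\big),$$
where $l$ runs over the integer arrays $(l_s^j)_{s\le t,\,j\in\mathcal N_i}$.

For each value of $(Z,\theta)$ this is a controller of degree $k$ with the stated smoothness. Indeed, a derivative of order at most two affects at most two factors, and the remaining factors sum to one.

Put $\hat y_s^j=\eta(\lfloor y_s^j/\eta\rfloor+\theta_s^j)$. If no $y_s^j$ in the product is within $\eta^2$ of $\eta\mathbb Z$, then

$$\tilde u_t^i=\beta_t^i+g_t^i(\hat y^{\mathcal N_i}_{0:t},Z). \tag{17}$$

*Step 2: a coupling.* Marton's inequality [21] states the following. If $\pi$ is a product probability measure on $\mathbb R^M$, any probability measure $\pi'$ can be coupled with $\pi$ so that the expected number of unequal coordinates is at most $(M\,\mathrm{KL}(\pi'\|\pi)/2)^{1/2}$.

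Draw $Z$ first. Suppose $(w_s,\tilde w_s,\theta_s)$ have been drawn for $s<t$, and condition on these variables and $Z$. Then $\mu_t=x_t-w_t$ and $\tilde\mu_t=y_t-\tilde w_t$ are known.

Draw $w_t$ from its original conditional law given $(Z,w_{0:t-1})$. Couple it with a standard Gaussian vector $w'$, using Marton's coupling outside $E$. By Lemma 4 and the chain rule, the expected relative entropies at the $n$ stages sum to $\mathrm I(Z;w^\circ)$. By Jensen's inequality, the expected fraction of coordinates on which $w_t$ and $w'$ differ is at most $\alpha$.

The required conditional density of $\hat y_t^j$ is the $N(\tilde\mu_t^j,1)$ density averaged over cells of length $\eta$. It is within $\eta$ of $N(\tilde\mu_t^j,1)$ in total variation, hence within $\eta+|\mu_t^j-\tilde\mu_t^j|$ of the law of $\mu_t^j+w'^j$. Independently for each $j$, draw $(\tilde w_t^j,\theta_t^j)$ given $w'^j$ so that $\hat y_t^j$ and $\mu_t^j+w'^j$ are maximally coupled.

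Both couplings are built from one-dimensional maximal couplings, so they depend measurably on the conditioning. At every stage, $(\tilde w_t,\theta_t)$ has the required product law given the past. Thus $Z,\theta,\tilde w$ are independent, while $(Z,w)$ has its original law. Moreover,
$$e_t:=\frac1N\sum_j\mathbb P(x_t^j\ne\hat y_t^j)\le\alpha+\eta+[\![\mu_t-\tilde\mu_t]\!].$$

*Step 3: the errors.* By the same total variation bound, $y_s^j$ is within $\eta^2$ of $\eta\mathbb Z$ with probability at most $3\eta$. Each node belongs to at most $k+1$ neighbourhoods. So (17) gives
$$[\![u_t-\tilde u_t]\!]\le\tau_t+2L_t\Big((k+1)\sum_{s\le t}(e_s+3\eta)\Big)^{1/2}.$$

If $x_t^j=\hat y_t^j$, then $|x_t^j-y_t^j|\le\eta$. Otherwise $|x_t^j-y_t^j|\le|\mu_t^j-\tilde\mu_t^j|+|w_t^j|+|\tilde w_t^j|$. Both noises have fourth moment $3$, so the Cauchy–Schwarz inequality gives
$$[\![x_t-y_t]\!]\le\eta+[\![\mu_t-\tilde\mu_t]\!]+2(3e_t)^{1/4}.$$

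Let
$$\Delta_t=\alpha+\eta+\sum_{s<t}\big([\![x_s-y_s]\!]+[\![u_s-\tilde u_s]\!]\big).$$
For $s\le t$ we have $[\![\mu_s-\tilde\mu_s]\!]\le\Lambda\Delta_t$, and hence $e_s\le C\Delta_t$. Therefore $\Delta_{t+1}\le\tau_t+C_1L_t\Delta_t^{1/4}$ whenever $\Delta_t\le1$. By (16) and induction, $\Delta_{T+1}\le\delta_{T+1}$.

The cost of $(y,\tilde u)$ is thus at most $\breve J(\gamma)+C\delta_{T+1}$. Since $\tilde w$ is independent of $(Z,\theta)$, this cost is the average of the costs of the controllers in Step 1. One of them does at least as well as the average. ∎

*Proof of Lemma 3(a).* For an integer $M\ge1$, let
$$\varphi_\nu(M)=\frac1{N_\nu}\sum_{t,i}\mathbb E\big[(u_t^i)^2\,\mathbf 1\{|u_t^i|\le M\}\big],$$
computed under $\gamma_\nu$. These functions are nondecreasing and uniformly bounded. Pass to a subsequence on which $\varphi_\nu(M)\to\varphi(M)$ for every $M$, and let $\varphi(\infty)=\lim_M\varphi(M)$. Choose integers $M_\nu\to\infty$ so slowly that $\varphi_\nu(M_\nu)\to\varphi(\infty)$.

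Let $\beta_t^i$ be an integer nearest to $u_t^i$ if $|u_t^i|>M_\nu$, and zero otherwise. Then $\sum_{t,i}\mathbb E|\beta_t^i|\le CN_\nu/M_\nu$. By Gibbs' inequality, every integer random variable $\xi$ satisfies
$$\operatorname{Ent}(\xi)\le\lambda\,\mathbb E|\xi|+\log\sum_{j\in\mathbb Z}e^{-\lambda|j|},\qquad\lambda>0.$$
Taking $\lambda=\sqrt{M_\nu}$ and summing over coordinates gives $\operatorname{Ent}(\beta)/N_\nu\to0$. By Lemma 4, $\alpha\to0$.

For any fixed integer $L_t$ and large $\nu$,
$$\tau_t^2\le\varphi_\nu(M_\nu)-\varphi_\nu(L_t)+C/M_\nu^2\longrightarrow\varphi(\infty)-\varphi(L_t).$$

Choose the parameters backward in time, starting from $\delta_{T+1}=\varepsilon/C$. Given $\delta_{t+1}$, choose $L_t$ with $\varphi(\infty)-\varphi(L_t)<\delta_{t+1}^2/4$, and set

$$\delta_t=\Big(\frac{\delta_{t+1}}{2C_1L_t}\Big)^4. \tag{18}$$

Finally put $\eta=\delta_0/2$. None of these numbers depends on $\nu$, and (16) holds for all large $\nu$. Lemma 5 gives the result. ∎

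*Proof of Lemma 3(b).* Take $\beta=0$. Then $\tau_t\le\sqrt{\Lambda_4}/L_t$ and $\alpha\le C\kappa^{1/4}$. Start from $\delta_{T+1}=\varepsilon/C$, use (18) with $L_t=2\sqrt{\Lambda_4}/\delta_{t+1}$, and put $\eta=\delta_0/2$. The numbers $L_t$ and $1/\delta_0$ are polynomially bounded in $k$, $\Lambda_4$ and $1/\varepsilon$. Condition (16) holds as soon as $C\kappa^{1/4}\le\delta_0/2$, and Lemma 5 applies. ∎

## Appendix B. Necessity in Theorem 3

Suppose $W$ is not diffuse. We construct a problem on $W$ that contains linearly many nearly independent copies of a Witsenhausen-type problem.

*Step 1: pairs of nodes.* There are $M\in\mathcal A(W)$ with $\|M_N\|\le1$, and $c\in(0,1/2]$, such that the quantity in (15) is at least $2c$ along a subsequence. We work on this subsequence and set the diagonal matrices below to zero elsewhere.

At least $cN$ rows $i$ contain an entry with $j\ne i$ and $M_{ij}^2\ge c$. Choose one in each such row. Every column contains at most $1/c$ of these entries. A greedy choice therefore gives $m_0\ge c^2N/4$ pairwise disjoint pairs $(i,j)$. Call $i$ the *receiver* and $j$ the *sender*. After multiplying $M$ on the left by a diagonal matrix, we may assume that $M_{ij}=1$ on these pairs and $\|M\|^2\le1/c$.

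Fix $\theta\in(0,1)$ and keep each pair independently with probability $p=\theta c/2$. Let $m$ be the number of pairs kept. Let $\Xi$ be the sum of $M_{ij}^2$ over receivers $i$ and senders $j$ from different kept pairs. Then $\mathbb E\Xi\le p^2m_0/c$, so $\mathbb E(m-\Xi/\theta)\ge pm_0/2$. Fix a selection with
$$m\ge pm_0/2,\qquad \Xi\le\theta m.$$

Let $I_r$ and $I_s$ be the diagonal projections onto its receivers and senders, and put $V=I_rMI_s$. Then $V\in\mathcal A(W)$ and $V^2=0$.

*Step 2: the problem.* For constants $\sigma\ge5$ and $b\ge1$, take $T=2$, $d=r_N=0$, and
$$A_0=B_0=\sigma V+bI_s,\qquad A_1=\frac\sigma bV,\qquad B_1=-bI_r,\qquad Q_0=Q_1=0,\qquad Q_2=I_r.$$
Write $y=x_0+u_0$. A receiver $i$ observes $x_1^i=\sigma(Vy)^i+w_1^i$, and

$$N\breve J-m=\mathbb E|u_0|^2+\mathbb E|u_1|^2+\mathbb E\Big|\sigma Vy+\frac\sigma bVw_1-bI_ru_1\Big|^2. \tag{19}$$

*Step 3: linear laws.* Under a gain of degree $0$, a pair $(i,j)$ has $y^j=\lambda x_0^j$ and $bu_1^i=\mu x_1^i+\mu'x_0^i$ for some $\lambda,\mu,\mu'$. In coordinate $i$ of the last vector in (19), the coefficient of $w_0^j$ is $(1-\mu)\sigma\lambda$ and that of $w_1^i$ is $-\mu$. So the pair contributes at least
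$$(1-\lambda)^2+(1-\mu)^2\sigma^2\lambda^2+\mu^2\ \ge\ (1-\lambda)^2+\frac{\sigma^2\lambda^2}{1+\sigma^2\lambda^2}\ \ge\ \frac9{16}.$$
For the last inequality, use the first term if $|\lambda|\le1/4$ and the second otherwise. Hence $N\breve V(0)-m\ge9m/16$.

*Step 4: a nonlinear law.* Let each sender choose $y^j=\operatorname{sgn}(x_0^j)$, let each receiver choose $bu_1^i=\sigma\operatorname{sgn}(x_1^i)$, and set all other controls to zero. Then
$$\mathbb E|u_0|^2=\big(2-2\sqrt{2/\pi}\big)m<0.41\,m.$$

For a pair $(i,j)$, write $\sigma(Vy)^i=\sigma y^j+\iota^i$. The interference satisfies $\sum_i\mathbb E(\iota^i)^2=\sigma^2\Xi\le\sigma^2\theta m$. The receiver gets the wrong sign only if $|w_1^i|\ge\sigma/2$ or $|\iota^i|\ge\sigma/2$. By the Gaussian tail bound, Chebyshev's inequality and $\|V\|_F^2\le2m$, the last two terms of (19) sum to at most
$$C\sigma^2\big(e^{-\sigma^2/8}+\theta+b^{-2}\big)m,$$
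with an absolute constant $C$.

Choose $\sigma$ large, then $\theta$ small and $b$ large, so that this is at most $0.09\,m$. Then $N\breve J-m\le m/2$, and along the subsequence
$$\breve V(0)-\inf_{\mathcal C(0,0)}\breve J\ \ge\ \frac m{16N}\ \ge\ \frac{\theta c^3}{256}.$$
Statement 2 of Theorem 3 therefore fails. ∎
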